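# On the Loss of Shannon Strategies in Memoryless Finite-State Multiple Access Channels with Asymmetric Noisy State Information at the Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user memoryless finite-state multiple access channel (FS-MAC) with an i.i.d. state that is known to the receiver and is observed causally by the encoders through conditionally independent noise. Shannon strategies are known to achieve its sum-rate capacity. We show that they guarantee nothing more: any two nested convex rate regions with the same largest sum rate are, to any accuracy, the Shannon-strategy region and the capacity region of some such channel. For each fixed law of the state and observations, we determine which pairs of boundaries can be approximated up to a common translation. We also give single-letter formulas for the worst additive and multiplicative losses in a user's largest rate, taken over all finite-alphabet channels. In particular, Shannon strategies are optimal for all channels exactly when each observation is equivalent to a quantization of the state.

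## I. Introduction and Literature Review

For a single-user channel with an independent and identically distributed (i.i.d.) state, Shannon [1] showed how to use causal channel state information at the transmitter (CSIT). It suffices to code over maps from the current observation to the input, now called Shannon strategies. Past observations can be discarded.

With two users, past observations can matter. Jafar [2] found the sum-rate capacity when the encoders have independent state information. Lapidoth and Steinberg [3] showed that Shannon strategies can nevertheless miss part of the capacity region, because one encoder can help the other by describing its past states to the receiver. Li, Simeone and Yener [4] generalized this scheme and found the capacity region of a class of deterministic channels. Recently, Lapidoth and Ni [5] showed that a pair of positive rates may be achievable even when Shannon strategies achieve no such pair. The gains in these works come from state components that act on the channel but are hidden from the receiver. They do not settle the case of complete channel state information at the receiver (CSIR).

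Our starting point is the work of Şen, Como, Yüksel and Alajaji [6], extended in [7]. For complete CSIR and conditionally independent noisy CSIT, they proved that the Shannon-strategy region $\mathcal C_{IN}$ lies in the capacity region $\mathcal C_{FS}$ and has the same largest sum rate. Their outer bound $\mathcal C_{OUT}$ is the triangle defined by this sum rate. Como and Yüksel [8] had shown that $\mathcal C_{IN}=\mathcal C_{FS}$ when the observations are deterministic functions of the state. To our knowledge, equality under noisy observations has remained open. We show that it fails, and determine by how much. Throughout, alphabets are finite but may be arbitrarily large.

- For a fixed law of the state and observations, we bound the gap between the regions by two conditional entropies (Theorem 1). Up to a common translation and an arbitrarily small error, every pair of boundaries obeying this bound occurs (Theorem 2). Thus the theorem of [8] extends only to laws equivalent to those it already covers.
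- If the law may also be chosen, any two nested convex rate regions with the same largest sum rate can be approximated, with no translation (Theorem 3).
- For a fixed law, the worst multiplicative loss in one user's largest rate is the value of a linear program (Theorem 4).
- If the other user has $k$ input letters, the worst additive loss in that rate, over all laws and channels, is $\frac12\log k$ (Theorem 5).

The only coding scheme we need is a special case of those in [3], [4]. The difficulty is to construct channels on which it helps. Under complete CSIR, observation noise reaches the output only if an encoder chooses to transmit it, and that encoder might also describe the noise within the same channel use. We force the first behavior and prevent the second. For this we borrow the quadratic scoring rule [9], authentication codes [10], and the idea of a MAC that rewards inputs which win a game [11].

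Section II contains the model, the results and their proofs. Section III concludes.

We write $v_{[i]}$ for the first $i$ entries of $v$, $x^+$ for $\max(x,0)$, and $h$ for the binary entropy function. Logarithms are binary, $\|\cdot\|$ is the Euclidean norm, and $l$ ranges over the two users $a,b$.

## II. On the Loss of Shannon Strategies with Noisy CSIT and Complete CSIR

Encoders $a$ and $b$ have independent uniform messages $W_a$ and $W_b$. The triples $(S_t,S^a_t,S^b_t)$ are i.i.d. and independent of the messages. Their distribution, called the *state law*, has the form
$$P_{S,S^a,S^b}=P_S\,P_{S^a|S}\,P_{S^b|S}.\tag{1}$$
Letters of probability zero are deleted. A *channel* consists of finite alphabets $\mathcal X^a,\mathcal X^b,\mathcal Y$ and a memoryless kernel $P_{Y|X^a,X^b,S}$. Encoder $l$ sends $X^l_t=\phi^l_t(W_l,S^l_{[t]})$, and the decoder observes $(Y_{[n]},S_{[n]})$. The capacity region $\mathcal C_{FS}$ is the closure of the set of rate pairs achievable with vanishing average error probability.

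**Definition 1.** A *policy* $\pi=(\pi_a,\pi_b)$ is a pair of distributions for Shannon strategies $T^l:\mathcal S^l\to\mathcal X^l$. Under $\pi$, the strategies $T^a$, $T^b$ and the triple $(S,S^a,S^b)$ are independent, and $X^l=T^l(S^l)$. Put
$$I_a=I(T^a;Y|T^b,S),\qquad J_a=I(T^a;Y|X^b,S),\qquad I_\Sigma=I(T^a,T^b;Y|S),$$
and define $I_b,J_b$ symmetrically. The region $\mathcal C_{IN}$ is the closed convex hull, over all policies, of the pentagons
$$0\le R_a\le I_a,\qquad 0\le R_b\le I_b,\qquad R_a+R_b\le I_\Sigma .$$

By [6, Theorem 1], $\mathcal C_{IN}\subseteq\mathcal C_{FS}$. Since the strategies are independent,
$$\big(I(T^a;Y|S),\,I(T^b;Y|S)\big)\in\mathcal C_{IN}.\tag{2}$$
By (1), the pair $(T^b,S^b)$ is independent of $(T^a,Y)$ given $(X^b,S)$. Hence
$$J_a=I(T^a;Y|X^b,T^b,S)\le I_a+H(X^b|T^b,S).\tag{3}$$

We compare regions through weighted sum rates. Let $\Lambda=\{\lambda\in\mathbb R_+^2:\max(\lambda_a,\lambda_b)=1\}$. For a compact set $\mathcal A$, let $\sigma_{\mathcal A}(\lambda)=\max_{R\in\mathcal A}\lambda\cdot R$. We write $\sigma_{IN},\sigma_{FS}$ for our two regions, and $C^{IN}_a,C^{FS}_a$ for their values at $\lambda=(1,0)$. Define
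$$F(\pi,\lambda)=(\lambda_a-\lambda_b)^+I_a+(\lambda_b-\lambda_a)^+I_b+\min(\lambda_a,\lambda_b)\,I_\Sigma ,$$
and define $G(\pi,\lambda)$ in the same way with $J_a,J_b$ in place of $I_a,I_b$. Since $\max(I_a,I_b)\le I_\Sigma\le I_a+I_b$,
$$\sigma_{IN}(\lambda)=\max_\pi F(\pi,\lambda).\tag{4}$$

**Definition 2.** Let $Z^l=P_{S|S^l}(\cdot|S^l)$ be the posterior distribution of the state at encoder $l$, regarded as a random vector with finite range $\mathcal Z^l$. Put
$$\Delta_l=H(Z^l|S),\qquad \delta(\lambda)=(\lambda_a-\lambda_b)^+\Delta_b+(\lambda_b-\lambda_a)^+\Delta_a .$$

The quantity $\Delta_l$ is known as a cryptographic monotone [12] and as the necessary conditional entropy [13].

**Theorem 1 (Outer Bound).** *For every state law, every channel and every $\lambda\in\Lambda$,*
$$0\le\sigma_{FS}(\lambda)-\sigma_{IN}(\lambda)\le\delta(\lambda).$$

*Proof.* Only the second inequality needs proof. We first add a genie to the converse of [6].

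**Lemma 1.** $\sigma_{FS}(\lambda)\le\max_\pi G(\pi,\lambda)$.

*Proof.* Given a code, let $T^l_t=\phi^l_t(W_l,S^l_{[t-1]},\cdot)$. Conditionally on $S_{[t-1]}$, the strategies $T^a_t$, $T^b_t$ and the triple $(S_t,S^a_t,S^b_t)$ are independent by (1). Thus each $t$ and each value of $S_{[t-1]}$ define a policy, as in [6, Lemma 2].

Let $D=(W_b,S_{[n]},S^b_{[n]})$, which is independent of $W_a$. For codes with vanishing error, Fano's inequality gives
$$\begin{aligned}
nR_a-o(n)&\le I(W_a;Y_{[n]}|D)\\
&\overset{(i)}\le\sum_t\big[H(Y_t|X^b_t,S_{[t]})-H(Y_t|Y_{[t-1]},D,W_a,T^a_t)\big]\\
&\overset{(ii)}=\sum_t I(T^a_t;Y_t|X^b_t,S_{[t]}).
\end{aligned}$$
Here $(i)$ holds because conditioning reduces entropy and $D$ determines $X^b_t$. Step $(ii)$ holds because, given $(Y_{[t-1]},D,W_a,T^a_t)$, the law of $S^a_t$ is $P_{S^a|S}(\cdot|S_t)$.

The symmetric bound holds for $R_b$. The same steps, applied to both messages with $D=S_{[n]}$, give
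$$n(R_a+R_b)-o(n)\le\sum_tI(T^a_t,T^b_t;Y_t|S_{[t]}).$$
Up to $o(1)$, therefore, $R_a$, $R_b$ and $R_a+R_b$ are bounded by averages of $J_a$, $J_b$ and $I_\Sigma$ over one common distribution on policies. Combining these bounds with the coefficients in $G$ proves the lemma. ∎

We return to the theorem. By symmetry, assume $\lambda_a\ge\lambda_b$, and fix $\pi$. Since $S^b-Z^b-(S,S^a)$ is a Markov chain, we may write $S^b=f(Z^b,\Xi)$ with $\Xi$ independent of $(S,S^a,Z^b,T^a,T^b)$. Let $\tilde\pi$ be the policy in which $T^b$ is replaced by $\tilde T^b=T^b(f(\cdot,\Xi))$, applied to $Z^b$.

The law of $(S,T^a,X^b,Y)$ is unchanged, and so is $J_a$. By data processing, $I_\Sigma$ does not decrease. Under $\tilde\pi$ we have $H(X^b|\tilde T^b,S)\le\Delta_b$. Hence (3) gives
$$G(\pi,\lambda)\le G(\tilde\pi,\lambda)\le F(\tilde\pi,\lambda)+(\lambda_a-\lambda_b)\Delta_b .$$
Lemma 1 and (4) complete the proof. ∎

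We next show that, up to translation and approximation, Theorem 1 is the only constraint on the two boundaries.

**Theorem 2 (Fixed State Law).** *Fix any state law. Let $\mathcal A,\mathcal B\subset\mathbb R^2$ be nonempty compact convex sets with $0\le\sigma_{\mathcal B}-\sigma_{\mathcal A}\le\delta$ on $\Lambda$. For every $\epsilon>0$ there are a channel and a vector $c\in\mathbb R^2$ such that, on $\Lambda$,*
$$|\sigma_{IN}-\sigma_{\mathcal A+c}|\le\epsilon,\qquad|\sigma_{FS}-\sigma_{\mathcal B+c}|\le\epsilon .$$

We need two lemmas. The first is the state-description scheme of [3], [4] in a simple form.

**Lemma 2.** *Fix a policy and a function $Q$ of $S^b$. If $H(Q|T^b,Y,S)<I(T^b;Y|S)$, then*
$$\big(I(T^a;Y|T^b,Q,S),\ I(T^b;Y|S)-H(Q|T^b,Y,S)\big)\in\mathcal C_{FS}.$$

*Proof.* Choose $R_0>H(Q|T^b,Y,S)$ and $R_b\ge0$ with $R_0+R_b<I(T^b;Y|S)$. Choose $R_a<I(T^a;Y|T^b,Q,S)$, or $R_a=0$. We use $\ell+1$ blocks of length $n$.

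***Codebook Generation.*** Independently for each block, draw $2^{nR_a}$ strategy sequences i.i.d. from $\pi_a$ and $2^{n(R_0+R_b)}$ from $\pi_b$. Also assign the $Q$-sequences at random to $2^{nR_0}$ bins.

***Encoding.*** Encoder $a$ selects a codeword by its current message. Encoder $b$ selects one by its current message and the bin of the preceding block's $Q$-sequence. The bin index in the first block and the messages in the last block are fixed.

***Decoding.*** Using joint typicality, the receiver first decodes $b$'s codeword in every block from $(Y,S)$. In each of the first $\ell$ blocks, it then finds the $Q$-sequence in its bin using $(T^b,Y,S)$. Finally, it decodes $a$'s codeword from $(T^b,Q,Y,S)$.

***Error Analysis.*** The indices sent in a block are independent of that block's codebooks, states and observations. The symbols within a block are therefore i.i.d. according to $\pi$. The first and third steps succeed with high probability by the usual packing bound, and the second by Slepian–Wolf binning [14]. Let $n\to\infty$ and then $\ell\to\infty$. ∎

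The second lemma lets us pay the users in rate. Given a channel and nonnegative functions $r_a,r_b$ of $(s,x^a,x^b)$, we *append links* as follows. Encoder $l$ receives an additional input $v^l\in\{0,1\}^N$. The receiver gets an additional output $E^l$, equal to $v^l$ with probability $r_l/N$ and erased otherwise. The links use independent channel randomness. For large $N$ they open so rarely that they say almost nothing about the current observations.

**Lemma 3.** *There is a sequence $\eta_N\to0$ with the following property. Let $\pi'$ be any policy for the enlarged channel, let $\pi$ be obtained by deleting the inputs $v^l$, and let $\bar r=(\mathbb E r_a,\mathbb E r_b)$ under $\pi$. Then, for all $\lambda\in\Lambda$,*
$$F(\pi',\lambda)\le F(\pi,\lambda)+\lambda\cdot\bar r+\eta_N ,$$
*and the same holds for $G$.*

*Proof.* Let $\rho=\max(r_a,r_b)/N$, where the maximum is over all arguments, and take $N$ large enough that $\rho\le1/2$. With primes denoting the enlarged strategies and inputs,
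$$H(E^l)\le\bar r_l+h(\rho),\qquad H(E^l|X'^l)\le h(\rho),\qquad H(E^l|T'^l)\le h(\rho)+\rho\log|\mathcal S^l| .$$
The chain rule gives
$$\begin{aligned}
I_a'&\le I_a+H(E^a)+H(E^b|T'^b),\\
J_a'&\le J_a+H(E^a)+H(E^b|X'^b),\\
I'_\Sigma&\le I_\Sigma+H(E^a)+H(E^b).
\end{aligned}$$
Combine these and the symmetric bounds with the coefficients in $F$ and $G$. ∎

*Proof of Theorem 2.* Translate both sets so that the origin belongs to $\mathcal A$ and maximizes the coordinate sum there. Then $0\le\sigma_{\mathcal A}\le\sigma_{\mathcal B}$. Since $\delta(1,1)=0$, all points of both sets have coordinate sum at most zero.

***Modes.*** A *mode of type $b$* is a pair $(p,q)$ of points such that
$$q=p+(d,-d),\qquad 0\le d\le\Delta_b,\qquad p_b\le0,$$
$$\lambda\cdot p\le\sigma_{\mathcal A}(\lambda),\qquad\lambda\cdot q\le\sigma_{\mathcal B}(\lambda)\qquad\text{for all }\lambda\in\Lambda .$$
Modes of type $a$ are defined symmetrically. Every $p\in\mathcal A$ has a nonpositive coordinate, so $(p,p)$ is a mode.

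Every $q\in\mathcal B$ is also the second point of a mode. By symmetry assume $q_b\le0$, and set $d=\min(-q_b,\Delta_b)$ and $p=q-(d,-d)$. Then $p_b\le0$ and $p_a+p_b\le0$, so $\lambda\cdot p\le0\le\sigma_{\mathcal A}(\lambda)$ whenever $\lambda_a\le\lambda_b$. Now let $\lambda_a\ge\lambda_b$. If $d=-q_b$, both coordinates of $p$ are nonpositive, and again $\lambda\cdot p\le0$. If $d=\Delta_b$, then $\lambda\cdot p=\lambda\cdot q-\delta(\lambda)\le\sigma_{\mathcal A}(\lambda)$.

By compactness, there is a finite set $\mathcal M$ of modes, each with a specified type, such that on $\Lambda$
$$\max_{\mathcal M}\lambda\cdot p\ge\sigma_{\mathcal A}(\lambda)-\epsilon/2,\qquad\max_{\mathcal M}\lambda\cdot q\ge\sigma_{\mathcal B}(\lambda)-\epsilon/2.\tag{5}$$

***The Channel.*** Give the elements of each $\mathcal Z^l$ distinct labels $[z]\in\mathbb Z_m$. Encoder $l$ inputs a mode, a reported posterior and a data symbol:
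$$x^l=(\mu^l,\hat z^l,u^l)\in\mathcal M\times\mathcal Z^l\times\mathbb Z_m .$$
If $\mu^a\ne\mu^b$, the output is an erasure. If both encoders choose the same mode of type $b$, then
$$Y=\begin{cases}u^a+[\hat z^b]&\text{with probability }\theta=d/\Delta_b,\\ (u^a,[\hat z^b])&\text{otherwise.}\end{cases}$$
Let $\omega_l(s)=H(Z^l|S=s)/\Delta_l$. If $\Delta_l=0$, set $\omega_l\equiv1$, and set $\theta=0$ in modes of type $l$. In all cases $\mathbb E\,\omega_l(S)=1$. When $\mu^a=(p,q)$ has type $b$, put
$$\beta_a=\omega_b(s)q_a-\log m,\qquad\beta_b=\omega_b(s)p_b .$$
For modes of type $a$, exchange the users in the definitions of $Y$ and $\beta$.

Define the score
$$\psi=3+1_{\{\mu^a=\mu^b\}}+\sum_l\big(2\hat z^l(s)-\|\hat z^l\|^2\big)\ge1 .$$
Append links with $r_l=L\psi+\beta_l$. The constant $L$ will be chosen large, and then $N$.

***Converse.*** Consider a policy for the channel without links. Since $\mathbb E[\hat Z^l(S)|T^l,S^l]=\hat Z^l\cdot Z^l$, we have $\mathbb E\psi=\psi^*-e(\pi)$, where
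$$\psi^*=4+\sum_l\mathbb E\|Z^l\|^2,\qquad e(\pi)=P(\mu^a\ne\mu^b)+\sum_l\mathbb E\|\hat Z^l-Z^l\|^2 .$$

Suppose first that $e(\pi)=0$. Then both reports are truthful. The two modes are equal and are independent given $S$, so their common value is a function of $S$.

Condition on a state $s$ whose mode has type $b$, and write $\omega=\omega_b(s)$. The variable $Z^b$ is independent of $(T^a,T^b,S^a)$. The output is determined by $U^a$, $Z^b$ and the channel's coin. Consequently
$$I_b=J_b=0,\qquad J_a\le\log m,\qquad I_a\le I_\Sigma\le\log m-\theta H(Z^b|S=s)=\log m-\omega d .$$
After adding $\beta$, these bounds become
$$\begin{gathered}
I_a+\beta_a\le\omega p_a,\qquad J_a+\beta_a\le\omega q_a,\qquad I_b+\beta_b=J_b+\beta_b=\omega p_b,\\
I_\Sigma+\beta_a+\beta_b\le\omega(p_a+p_b)=\omega(q_a+q_b).
\end{gathered}\tag{6}$$

Let $\lambda_a\ge\lambda_b$. By (6), the values of $F+\lambda\cdot\beta$ and $G+\lambda\cdot\beta$ in this state are at most $\omega_b(s)\sigma_{\mathcal A}(\lambda)$ and $\omega_b(s)\sigma_{\mathcal B}(\lambda)$, respectively. If the mode at $s$ has type $a$, the symmetric form of (6) bounds both values by $\omega_a(s)\,\lambda\cdot p$. This is nonpositive because $p_a\le0$ and $p_a+p_b\le0$, so the same two bounds hold.

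Average over $s$, and argue symmetrically for $\lambda_a\le\lambda_b$. Whenever $e(\pi)=0$, we obtain
$$F+\lambda\cdot\mathbb E\beta\le\sigma_{\mathcal A}(\lambda),\qquad G+\lambda\cdot\mathbb E\beta\le\sigma_{\mathcal B}(\lambda).\tag{7}$$

All terms in (7) are continuous in $(\pi,\lambda)$ and do not depend on $L$. The set on which either inequality fails by at least $\epsilon/2$ is compact, and $e(\pi)$ is positive on it. Hence, for large $L$, subtracting $Le(\pi)$ from the left sides makes both inequalities hold to within $\epsilon/2$ for every $(\pi,\lambda)$.

Put $c=L\psi^*(1,1)$. Since $\lambda_a+\lambda_b\ge1$,
$$\lambda\cdot\bar r\le\lambda\cdot c+\lambda\cdot\mathbb E\beta-Le(\pi).$$
Choose $N$ with $\eta_N\le\epsilon/2$. Lemmas 1 and 3, together with (4), give $\sigma_{IN}\le\sigma_{\mathcal A+c}+\epsilon$ and $\sigma_{FS}\le\sigma_{\mathcal B+c}+\epsilon$.

***Achievability.*** Fix a mode, say of type $b$. Let both encoders choose it and report truthfully. Let $U^l,V^l$ be independent uniform symbols that do not depend on the observations. Link $l$ is then an erasure channel carrying $\bar r_l$ bits per use, where
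$$\bar r_a=c_a+q_a-\log m,\qquad \bar r_b=c_b+p_b .$$
Also, $I(U^a;Y|S)=\log m-d$. By (2), $c+p\in\mathcal C_{IN}$.

Now take $Q=Z^b$ in Lemma 2. We have $H(Q|Y,S)\le\theta\Delta_b=d$, which is less than $\bar r_b$ for large $L$. The pair $(Q,Y)$ determines $U^a$. Thus
$$(\bar r_a+\log m,\ \bar r_b-d)=c+q\in\mathcal C_{FS}.$$
The required lower bounds follow from (5). ∎

Taking $\mathcal A=\{0\}$ and letting $\mathcal B$ be the segment from $(-\Delta_a,\Delta_a)$ to $(\Delta_b,-\Delta_b)$ gives the following.

**Corollary 1.** *For every state law and every $\lambda\in\Lambda$, the supremum of $\sigma_{FS}(\lambda)-\sigma_{IN}(\lambda)$ over all channels is $\delta(\lambda)$. In particular,*
$$\sup\big(C^{FS}_a-C^{IN}_a\big)=\Delta_b .$$
*Moreover, $\mathcal C_{IN}=\mathcal C_{FS}$ for all channels if and only if $Z^a$ and $Z^b$ are both functions of $S$.*

The last condition says that each observation consists of a quantized state together with noise that carries no further information about the state.

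If we may choose the state law, the translation can be removed. Call a nonempty compact convex subset of $\mathbb R_+^2$ a *rate region* if it is closed under decreasing coordinates within $\mathbb R_+^2$. For two rate regions, $\max_\Lambda|\sigma_{\mathcal A}-\sigma_{\mathcal B}|$ is their Hausdorff distance in the $\ell_1$ norm.

**Theorem 3 (Arbitrary Pairs of Regions).** *Let $\mathcal A\subseteq\mathcal B$ be rate regions with the same largest sum rate. For every $\epsilon>0$ there are a state law with $P(S^a=S^b=S)\ge1-\epsilon$ and a channel such that, on $\Lambda$,*
$$|\sigma_{IN}-\sigma_{\mathcal A}|\le\epsilon,\qquad|\sigma_{FS}-\sigma_{\mathcal B}|\le\epsilon .$$

*Proof.* In this proof, a mode is a pair $(p,q)\in\mathcal A\times\mathcal B$ with equal coordinate sums. It has type $b$ if $q=p+(d,-d)$ with $d\ge0$, and type $a$ otherwise. We describe type $b$; type $a$ is symmetric. Every point of $\mathcal A$ is the first point of a mode. Every point of $\mathcal B$ is the second point of a mode, since the two regions have the same range of coordinate sums. Choose a finite set $\mathcal M$ of modes satisfying (5).

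Fix an integer $\gamma$ larger than the largest sum rate. Let $M$ be a large integer and $\Omega=\{0,1\}^{\gamma M}$. For a mode of type $b$, set
$$n_l=\lfloor Mp_l\rfloor+1,\qquad k=\lfloor Md\rfloor .$$
These integers are at most $\gamma M$. Also $k<n_b$, because $q_b\ge0$. Constants in $O(\cdot)$ below depend only on $\gamma$ and $|\mathcal M|$.

***The State Law.*** With probability $1-2/M$ the slot is idle: $S=S^a=S^b=0$, and the output is constant. Otherwise the slot is active, and $S=(K^a,K^b)$ is a pair of independent uniformly random maps $\Omega\to\{1,\dots,M\}$. Encoder $l$ then observes
$$S^l=(O^l,K^l(O^l)),$$
where $O^a,O^b$ are uniform on $\Omega$ and independent of each other and of the maps. This law satisfies (1).

***The Channel.*** Encoder $l$ inputs a mode, a word $u^l\in\Omega$, and a report in $\Omega\times\{1,\dots,M\}$ whose first component is denoted by $\hat o^l$. In an active slot, the output is erased unless the modes agree and each report lies on the graph of the corresponding map $K^l$. If these tests are passed in a mode of type $b$, a fair coin selects between the outputs
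$$\big(1,\ u^a_{[n_a]},\ u^b_{[n_b]},\ \hat o^b_{[k]}\big)\qquad\text{and}\qquad\big(2,\ u^a_{[k]}\oplus\hat o^b_{[k]}\big).$$

***Converse.*** Fix a policy and condition on an active slot. Define $\Gamma$ to be "erasure" if the output is erased, and "forgery" if it is not erased but $\hat O^l\ne O^l$ for some $l$. In all other cases, let $\Gamma$ record the mode and the coin.

Each of $I_a,I_b,I_\Sigma,J_a,J_b$ exceeds its version conditioned on $\Gamma$ by at most $H(\Gamma)=O(1)$. Erasures contribute zero to the conditioned versions. Given $(T^l,S^l)$, the value of $K^l$ at any point other than $O^l$ is uniform. A forgery thus has probability at most $2/M$. It contributes $O(1)$, since $\log|\mathcal Y|=O(M)$.

For each value $g$ of $\Gamma$, let
$$\xi(g)=2\gamma M-H(O^a,O^b|T^a,T^b,S,\Gamma=g)\ge0 .$$
Then $\mathbb E\,\xi(\Gamma)=I(O^a,O^b;\Gamma|T^a,T^b,S)=O(1)$. Now condition on a value of $\Gamma$ that specifies a mode of type $b$ and a coin. The definition of $\xi$ gives
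$$I(T^a,T^b;O^a,O^b|S)\le\xi,\qquad H(O^b_{[k]}|T^a,T^b,O^a,S)\ge k-\xi .\tag{8}$$
Since $X^l$ is a function of $(T^l,O^l,S)$, we obtain the following upper bounds.

| | $I_a$ | $I_b$ | $I_\Sigma$ | $J_a$ | $J_b$ |
|---|---|---|---|---|---|
| coin 1 | $n_a+\xi$ | $n_b+\xi$ | $n_a+n_b+\xi$ | $n_a$ | $n_b+\xi$ |
| coin 2 | $\xi$ | $\xi$ | $\xi$ | $k$ | $\xi$ |

For the first three entries of row 1, add $(O^a,O^b)$ to the conditioning. This costs at most $\xi$ by (8), and leaves only the indicated data bits unknown. For the last entry, add $O^b_{[k]}$ and use the second inequality in (8). The entries for $J_a$ are bounds on $H(Y|X^b)$. The other entries of row 2 follow from $H(Y)\le k$ and $H(Y|T^a,T^b,O^a,S)\ge k-\xi$.

Let $\alpha_\mu$ be the probability, in an active slot, that $\Gamma$ specifies the mode $\mu=(p,q)$. Then $\sum_\mu\alpha_\mu\le1$, and each coin value occurs together with $\mu$ with probability $\alpha_\mu/2$. Averaging the table and multiplying by $2/M$ yields
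$$F\le\sum_\mu\alpha_\mu\,\lambda\cdot p+O(1/M),\qquad G\le\sum_\mu\alpha_\mu\max(\lambda\cdot p,\lambda\cdot q)+O(1/M).$$
By (4) and Lemma 1, $\sigma_{IN}\le\sigma_{\mathcal A}+O(1/M)$ and $\sigma_{FS}\le\sigma_{\mathcal B}+O(1/M)$.

***Achievability.*** Let both encoders choose a fixed mode of type $b$, report their observations, and use uniform words $U^l$ that do not depend on the observations. Then $I(T^l;Y|S)\ge n_l/M\ge p_l$, so $p\in\mathcal C_{IN}$ by (2).

Take $Q=O^b_{[k]}$ in active slots, and let $Q$ be constant in idle slots. Then
$$H(Q|T^b,Y,S)\le k/M<n_b/M,\qquad I(T^a;Y|T^b,Q,S)\ge(n_a+k)/M .$$
Lemma 2 gives $\sigma_{FS}(\lambda)\ge\lambda\cdot q-1/M$. In view of (5), a sufficiently large $M$ proves the theorem. ∎

Take $\mathcal A=\{0\}\times[0,R]$, and let $\mathcal B$ be the triangle with sum rate $R$. This shows that the inner bound of [6] can nearly collapse to a segment while the outer bound is nearly exact.

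**Corollary 2.** *For all $R,\epsilon>0$ there are a state law and a channel for which $C^{IN}_a\le\epsilon$, $C^{FS}_a\ge R-\epsilon$, and $\mathcal C_{FS}$ is within distance $2\epsilon$ of $\mathcal C_{OUT}$.*

For a fixed state law, the ratio $C^{FS}_a/C^{IN}_a$ is bounded, and we can find the best bound. Let $\mathcal N_s$ be the support of $P_{S^b|S}(\cdot|s)$. For $o\in\mathcal N_s$, say that a map $g:\mathcal S^b\to\mathcal S^b$ *covers* $(s,o)$ if $g$ is identically $o$ on $\mathcal N_s$. Define
$$\kappa_b=\min\Big\{\sum_g\nu(g):\ \nu\ge0,\ \sum_{g\text{ covers }(s,o)}\nu(g)\ge P_{S^b|S}(o|s)\ \text{ for all }s,\ o\in\mathcal N_s\Big\}.\tag{9}$$
Constant maps show that this program is feasible.

**Theorem 4 (Multiplicative Loss).** *For every state law, $\kappa_b$ is the smallest constant such that $C^{FS}_a\le\kappa_b\,C^{IN}_a$ for all channels.*

*Proof.* Fix $\pi_a$, and let $i(s,x)$ be the mutual information between $T^a$ and $Y$ when $S=s$ and $X^b=x$. Let $\nu$ be optimal in (9). If encoder $b$ uses a fixed strategy $t$, then
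$$\begin{aligned}
J_a&=\sum_{s,o}P_S(s)P_{S^b|S}(o|s)\,i(s,t(o))\\
&\le\sum_g\nu(g)\sum_{(s,o)\text{ covered by }g}P_S(s)\,i(s,t(o)).
\end{aligned}$$
A map $g$ covers at most one pair for each $s$. When it covers $(s,o)$, the strategy $t\circ g$ always sends $t(o)$ in state $s$. The inner sum is therefore at most the value of $I_a$ under $t\circ g$, and hence at most $C^{IN}_a$. Since $J_a$ is linear in $\pi_b$, Lemma 1 gives $C^{FS}_a\le\kappa_bC^{IN}_a$.

For sharpness, linear programming duality gives numbers $\zeta(s,o)\ge0$ such that
$$\sum_{s,o}P_{S^b|S}(o|s)\zeta(s,o)=\kappa_b,\qquad\sum_{(s,o)\text{ covered by }g}\zeta(s,o)\le1\quad\text{for all }g .$$
Set $\zeta(s,o)=0$ for $o\notin\mathcal N_s$. Take $\mathcal X^a=\{0,1\}$, $\mathcal X^b=\mathcal S^b$ and $\mathcal Y=(\mathcal S^b\times\{0,1\})\cup\{*\}$, and let $\tau>0$ be small. On inputs $(x,o)$ in state $s$, the output is $(o,x)$ with probability $\tau\zeta(s,o)/P_S(s)$. Otherwise it is uniform on $\mathcal Y\setminus(\{o\}\times\{0,1\})$.

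Fix a strategy $g$ for encoder $b$ and a state $s$.

- If $g$ is identically $o$ on $\mathcal N_s$, user $a$ sees an erasure channel of capacity $\tau\zeta(s,o)/P_S(s)$.
- If $g$ is not constant on $\mathcal N_s$, every output letter has probability bounded away from zero as $\tau\to0$, under both inputs. The two output laws differ by $O(\tau)$. Bounding relative entropy by $\chi^2$ divergence shows that the capacity is $O(\tau^2)$.

Thus $I_a\le\tau+O(\tau^2)$ for every policy.

Append links with $r_a=0$ and $r_b=1+\log|\mathcal S^b|$, choosing $N$ so that $\eta_N\le\tau^2$. Lemma 3 gives $C^{IN}_a\le\tau+O(\tau^2)$. Now apply Lemma 2 with $X^b=Q=S^b$, and with $X^a$ and $V^b$ uniform and independent of the observations. Its hypothesis holds because $H(Q)<r_b$, and it gives
$$C^{FS}_a\ge\tau\sum_{s,o}P_{S^b|S}(o|s)\zeta(s,o)=\tau\kappa_b .$$
Letting $\tau\to0$ completes the proof. ∎

Finally, we fix an input alphabet instead of the state law.

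**Theorem 5 (Fixed Input Alphabet).** *Theorem 1 remains true with $\frac12\log|\mathcal X^l|$ in place of $\Delta_l$. For every $k\ge2$, the supremum of $C^{FS}_a-C^{IN}_a$ over all state laws and all channels with $|\mathcal X^b|=k$ equals $\frac12\log k$.*

*Proof.* By data processing, $I_\Sigma=I_a+I(T^b;Y|S)\le I_a+I(T^b;X^b|S)$. Adding (3) gives
$$J_a+I_\Sigma\le2I_a+\log|\mathcal X^b| .$$
For $0\le x\le1$, Lemma 1 now yields
$$\begin{aligned}
\sigma_{FS}(1,x)&\le\sigma_{FS}\big(1,\tfrac{1+x}2\big)\le\max_\pi\Big[\tfrac{1-x}2(J_a+I_\Sigma)+xI_\Sigma\Big]\\
&\le\sigma_{IN}(1,x)+\tfrac{1-x}2\log|\mathcal X^b| .
\end{aligned}$$
The weights $(x,1)$ are symmetric.

For sharpness, fix $0<\tau<1$ and an integer $N\ge(k\log k)/\tau$. Let $S^a$ be constant. With probability $1/2$, let $S=S^b=\diamond$. Otherwise let $S^b$ be uniform on $\mathbb Z_k$, and let an independent coin set $S=S^b$ with probability $\tau$ and $S=*$ with probability $1-\tau$. Take $X^a=(U,V)\in\mathbb Z_k\times\{0,1\}^N$, $X^b\in\mathbb Z_k$, and
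$$Y=\begin{cases}X^b,&S=\diamond,\\ U+X^b,&S=*,\\ V,&S\in\mathbb Z_k,\ X^b=S,\\ \text{erasure},&S\in\mathbb Z_k,\ X^b\ne S.\end{cases}$$
If $b$'s strategy is the identity on $\mathbb Z_k$, the state $*$ carries no information, so $I_a\le\tau N/2$. For any other strategy,
$$I_a\le\tfrac12\log k+\tfrac{\tau N}2\big(1-\tfrac1k\big)\le\tfrac{\tau N}2 .$$
Hence $C^{IN}_a\le\tau N/2$.

Now let $X^a$ be uniform, and let $T^b$ be the identity on $\mathbb Z_k$ with a uniform value at $\diamond$. For $Q=S^b$,
$$H(Q|S)=\tfrac{1-\tau}2\log k<\tfrac12\log k=I(T^b;Y|S).$$
Lemma 2 gives $C^{FS}_a\ge\frac{\tau N}2+\frac{1-\tau}2\log k$. Letting $\tau\to0$ proves the claim. ∎

**Remark 1.** The last construction includes a small counterexample. For $k=2$, $\tau=1/2$ and $N=4$, it gives $C^{IN}_a\le1$ and $C^{FS}_a\ge5/4$. Here $\Delta_b=1/4$, so Theorem 1 shows that both are equalities.

**Remark 2.** Suppose that every two supports $\mathcal N_s$ intersect. Then all pairs covered by one map have the same letter $o$, and (9) reduces to
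$$\kappa_b=\sum_o\max_sP_{S^b|S}(o|s).$$
In this case $\log\kappa_b$ is the maximal leakage [15] from $S$ to $S^b$.

For example, let a binary state be observed by encoder $b$ through a binary symmetric channel with crossover probability $0<p<1/2$. The worst additive loss for user $a$ is $h(p)$, and the worst ratio is $2(1-p)$. As $p\to0$, the ratio tends to $2$, although it equals $1$ at $p=0$. As $p\to1/2$, the additive loss tends to one bit, although it vanishes at $p=1/2$. The channels approaching these values depend on $p$.

## III. Conclusion and Remarks

For the two-user memoryless FS-MAC with i.i.d. state, complete CSIR and conditionally independent causal noisy CSIT, we have determined how far the Shannon-strategy region can be from the capacity region. Over the whole model, inclusion and equality of sum rates, both proved in [6], are the only constraints on the pair of regions, up to arbitrarily small error. For a fixed state law, the worst additive and multiplicative losses in user $a$'s largest rate are $\Delta_b$ and $\kappa_b$. Both depend only on how the other encoder observes the state.

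These are extremal results, and the constructions use alphabets that grow with the required accuracy. They do not give a formula for the capacity region of an arbitrary given channel.
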